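# Limits of optimality transfer for smooth linear models in contextual optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a small surrogate loss can certify a good decision in contextual linear optimization. Bennouna, Zhang, Amin and Ozdaglar (2024) bound the excess decision cost by their CILO loss raised to the power $\alpha/(1+\alpha)$, provided the whole hypothesis set satisfies a margin condition with exponent $\alpha$. We ask which exponents can be obtained by designing the hypothesis set.

The decisions form a $d$-dimensional polytope, and the context has a density bounded above and below on a $k$-dimensional cube, with $k\ge2$. Predictors are linear in $m$ parameters, smooth in the context, and almost surely free of ties. For $0<\alpha\le1$ and $r=\lfloor k/\alpha\rfloor$, we prove that the largest $m$ compatible with the guarantee lies between $\frac1{17k}\binom{k+r}{k}$ and $d\binom{k+r}{k}$. The guarantee is impossible for $\alpha>1$ once $m\ge2$.

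The same two bounds govern whether any learning rule attains regret $O(n^{-(1+\alpha)/2})$ uniformly over unit-norm ground truths under Gaussian noise. For fixed $k$ and polytopes with a segment as a Minkowski summand, such as boxes, the best exponent is asymptotic to $k(k!\,m)^{-1/k}$. The matching models are random subspaces of polynomials.

## 1 Introduction

### 1.1 Problem overview

A dispatcher who chooses routes typically observes only a few quantities, such as rainfall and the hour of departure. Travel costs may depend on them in a complicated way. To reduce misspecification, the dispatcher can expand these measurements into many smooth features, predict costs linearly from the features, and optimize against the prediction.

Bennouna et al. (2024) train such predictors with a surrogate called the CILO loss. The strength of their guarantee depends on a margin exponent, which measures how rarely a predictor nearly ties two decisions. This exponent does not involve the unknown costs, and they point out that the decision maker can therefore influence it through the choice of model. We determine how far this influence extends when the features are smooth.

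### 1.2 Our focus and contributions

Throughout, $W\subset\mathbb R^d$ is a full-dimensional polytope with $d\ge1$. The context $x$ has a law $\mu$ on $Q=[0,1]^k$ whose density lies between two positive constants. A *model* is a family
$$\hat c_\theta(x)=\Phi(x)\theta,\qquad\theta\in\mathbb R^m,$$
with $\Phi:Q\to\mathbb R^{d\times m}$ continuous. It is *admissible* if, for every $\theta\ne0$, the problem $\min_{w\in W}\hat c_\theta(x)^\top w$ almost surely has a unique solution $w_\theta(x)$. This combines Assumptions 1 and 5 of Bennouna et al.

Write $\operatorname{reg}(w,b)=b^\top w-\min_{v\in W}b^\top v$. For a joint law $P$ of $(x,c)$, the target loss and the CILO loss are
$$\ell_P(\theta)=\mathbb E\,c^\top w_\theta(x),\qquad 
\ell_P^\beta(\theta)=\inf\big\{\mathbb E\operatorname{reg}(w(x),\hat c_\theta(x)):\ \mathbb E\,c^\top w(x)\le\beta\big\},$$
where the infimum runs over measurable policies $w:Q\to W$. Let $\beta^\star=\min_{\|\theta\|=1}\ell_P(\theta)$. Under their margin assumption, Theorem 3 of Bennouna et al. states that
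$$\ell_P(\theta)\le\beta+C\,\ell_P^\beta(\theta)^{\alpha/(1+\alpha)}\qquad(\|\theta\|=1,\ \beta\ge\beta^\star).\tag{1}$$
Their bounds on statistical and optimization error reach the decision cost through (1). Standard features give a poor exponent.

**Example 1.** Let $W=[0,1]$, and let the model consist of all polynomials of degree at most $R$. The predictor $(x_1-\frac12)^R$ is within $t$ of a tie with probability of order $t^{1/R}$. The margin exponent is therefore at most $1/R$, however large $k$ is. ◁

We show that discarding features at random repairs much of this loss. For $R\ge k\ge2$, a random subspace containing a $1/(17k)$ fraction of the dimensions has exponent $k/R$. We also show that smooth features cannot do substantially better. The obstruction applies to (1) itself, so replacing the margin assumption by another condition on the model does not remove it.

### 1.3 Quantifying the capacity of smooth models

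Let $\Delta_\theta(x)$ be the difference between the two smallest values of $\hat c_\theta(x)^\top v$ over the vertices $v$ of $W$, with $\Delta_\theta(x)=0$ at a tie.

**Definition 1.** For an admissible model and $\alpha>0$, we consider three properties.

- **Margin, $(\mathrm M_\alpha)$.** There is $C$ such that $\mu(\Delta_\theta\le t)\le Ct^\alpha$ for all unit $\theta$ and all $t>0$.
- **Transfer, $(\mathrm T_\alpha)$.** For every $P$ with marginal $\mu$ and bounded costs, (1) holds for some $C$, which may depend on $P$.
- **Fast rate, $(\mathrm F_\alpha)$.** Suppose $c=\hat c_\theta(x)+\xi$ with independent noise $\xi\sim N(0,I_d)$. Some rule maps $n$ independent samples to a policy $\hat w$ with $\mathbb E\operatorname{reg}(\hat w(x),\hat c_\theta(x))=O(n^{-(1+\alpha)/2})$, uniformly over unit $\theta$. The rule may know $\mu$ and $\Phi$.

The first property is Assumption 7 of Bennouna et al. Put $\kappa=1$ if $W=W'+[0,z]$ for a polytope $W'$ and a vector $z\neq0$, and put $\kappa=d$ otherwise. Segments, boxes and all other zonotopes have $\kappa=1$.

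**Theorem 1.** *Let $0<\alpha\le1$ and $r=\lfloor k/\alpha\rfloor$. Choose any one of the three properties, and let $m^\star(k,\alpha)$ be the largest number of parameters of an admissible $C^\infty$ model that has it. For $k\ge2$,*
$$\frac1{17k}\binom{k+r}{k}\ \le\ m^\star(k,\alpha)\ \le\ \kappa\binom{k+r}{k}.$$
*If $\kappa=1$ and $k\ge1$ is fixed, then as $\alpha\to0$,*
$$m^\star(k,\alpha)=(1+o(1))\,\frac{(k/\alpha)^k}{k!}.$$

For a fixed polytope, square-root transfer and uniform $1/n$ regret are thus available up to $4^{k+o(k)}$ parameters and no further. Moreover, since $\binom{k+r}k\le(k+k/\alpha)^k/k!$, the exponent in (1) satisfies
$$\frac{\alpha}{1+\alpha}\le k\Big(\frac{\kappa}{k!\,m}\Big)^{1/k}$$
for every admissible smooth model with $(\mathrm T_\alpha)$, $\alpha\le 1$. For fixed $k$ and $\kappa=1$, this is asymptotically exact as $m\to\infty$.

### 1.4 Previous approaches to margins and small-ball estimates

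**Assuming a margin.** Margin conditions on the ground truth give fast rates in classification (Audibert and Tsybakov, 2007) and in contextual optimization (Hu, Kallus and Mao, 2022). Related conditions control surrogate error in Frei, Cao and Gu (2021) and smoothing bias in Aubin-Frankowski et al. (2024). These works assume such a condition or verify it for particular models. We optimize the exponent over all models of a given size.

**Small values of polynomials.** Carbery and Wright (2001) give the exponent $1/R$ for polynomials of total degree $R$. Iterating the univariate estimate gives every exponent below $1/q$ for the $(q+1)^k$-dimensional space with degree at most $q$ in each variable. Near $\alpha=1$, these spaces have at most $2^k$ parameters. Our determinant estimate, Lemma 3(i), is an inequality of the kind studied by Gressman (2019).

**Singularities of functions.** The complex analogue of a small-ball exponent is the log canonical threshold. Bounding it above by counting Taylor coefficients is classical (Kollár, 1997, Section 6), and our obstruction uses this idea. The constant $k(k!\,m)^{-1/k}$ occurs in the inequality of de Fernex, Ein and Mustață (2004) for a complex ideal of colength $m$. Stability of complex thresholds under perturbation is studied by Demailly and Kollár (2001). We need a real, uniform counterpart and prove it directly.

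Lemma 2 draws on the idea of differentiating a family of singular functions, as in Terracini's lemma and Ein, Küchle and Lazarsfeld (1995). It also draws on quantitative transversality (Yomdin and Comte, 2004). To our knowledge, the constructions in Theorem 3 and the resulting capacity bounds are new.

Section 2 proves the obstruction, and Section 3 presents the matching models. Section 4 evaluates the bounds, and Section 5 concludes. Longer proofs are in the appendix.

## 2 Our approach

We write $\lesssim$ for an inequality up to a constant. The constant may depend on the model and on other fixed data, but never on a varying parameter $\theta$, a scale $t$ or $\tau$, or the sample size. Lebesgue measure is denoted by $|\cdot|$.

### 2.1 From margins to guarantees

The following implications are essentially those of Bennouna et al. (2024) and Hu et al. (2022). We include the short arguments.

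**Proposition 1.** *For $0<\alpha\le1$, property $(\mathrm M_\alpha)$ implies $(\mathrm T_\alpha)$ and $(\mathrm F_\alpha)$.*

***Proof.*** Write $w\in W$ as a mixture of vertices, with total weight $\lambda$ on vertices other than $w_\theta(x)$. Then $\|w-w_\theta(x)\|\le\lambda\operatorname{diam}W$ and $\operatorname{reg}(w,\hat c_\theta(x))\ge\lambda\Delta_\theta(x)$. Apply this to policies of cost at most $\beta$, and separate the event $\Delta_\theta\le t$. This gives
$$\ell_P(\theta)-\beta\lesssim t^\alpha+\ell_P^\beta(\theta)/t .$$
Optimizing over $t$ proves (1).

For the fast rate, admissibility makes $G=\mathbb E\,\Phi^\top\Phi$ invertible. The estimator $\hat\theta=G^{-1}\frac1n\sum_i\Phi(x_i)^\top c_i$ has error $\varepsilon=\|\hat\theta-\theta\|$ with $\mathbb E\varepsilon^2\lesssim1/n$. A vertex that is optimal for $\hat c_{\hat\theta}(x)$ has regret $O(\varepsilon)$. That regret is either zero or at least $\Delta_\theta(x)$, so its average over $x$ is $O(\varepsilon^{1+\alpha})$. Jensen's inequality finishes the proof. ∎

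### 2.2 From guarantees to stability

Let $p(\theta,\theta')=\mu(w_\theta\ne w_{\theta'})$.

**Lemma 1.** *Suppose an admissible model has $(\mathrm T_\alpha)$ for some $\alpha>0$. For each fixed unit $\theta_0$, we have $p(\theta,\theta_0)\lesssim\|\theta-\theta_0\|^\alpha$ for all unit $\theta$.*

***Proof.*** For each vertex $v$, fix a cost vector $b_v$ whose unique minimizer is $v$. Let $c=\epsilon\, b_{w_{\theta_0}(x)}$, where $\epsilon$ is an independent sign equal to $+1$ with probability $3/4$. Then $\beta^\star=\ell_P(\theta_0)$ and
$$p(\theta,\theta_0)\lesssim\ell_P(\theta)-\beta^\star .$$
The policy $w_{\theta_0}$ is feasible in the definition of $\ell_P^{\beta^\star}$, and it is optimal for $\hat c_{\theta_0}$. Hence
$$\ell_P^{\beta^\star}(\theta)\le\mathbb E\,(\hat c_\theta-\hat c_{\theta_0})^\top(w_{\theta_0}-w_\theta)\lesssim\|\theta-\theta_0\|\,p(\theta,\theta_0).$$
Substituting both bounds in (1) and rearranging gives the claim. ∎

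This instance has a positive misspecification gap in the sense of Bennouna et al. Taking $\epsilon\equiv1$ gives the same conclusion with gap zero.

**Proposition 2.** *No admissible model with $m\ge2$ has $(\mathrm T_\alpha)$ for any $\alpha>1$.*

***Proof.*** The function $p$ satisfies the triangle inequality, and $p(\theta,-\theta)=1$. Repeatedly bisect a half-circle from $\theta$ to $-\theta$. We obtain nested arcs of length $\pi2^{-j}$ whose endpoints disagree with probability at least $2^{-j}$. Let $\theta_0$ be their common point. One endpoint of the $j$th arc disagrees with $\theta_0$ with probability at least $2^{-j-1}$. Lemma 1 then forces $\alpha\le1$. ∎

In particular, the linear transfer bound that Bennouna et al. derive from a stronger sensitivity inequality cannot hold for all cost distributions in such a model.

### 2.3 The obstruction for smooth models

For noninteger $s$, the class $C^s$ is the usual Hölder class.

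**Theorem 2.** *Let $0<\alpha\le1$, $r=\lfloor k/\alpha\rfloor$ and $s>k/\alpha$. An admissible $C^s$ model with $m>\kappa\binom{k+r}{k}$ has none of the properties $(\mathrm M_\alpha)$, $(\mathrm T_\alpha)$, $(\mathrm F_\alpha)$.*

***Proof.*** By decreasing $s$, we may assume $k/\alpha<s<r+1$.

**Step 1: two nearby parameters require different decisions.** First suppose $\kappa=d$. Choose an interior point $x_0$ with $\Phi(x_0)\ne0$. The derivatives of $\hat c_\theta$ at $x_0$ of order at most $r$ consist of $d\binom{k+r}k<m$ linear forms in $\theta$. They all vanish at some unit $\theta_0$, so
$$\|\hat c_{\theta_0}(x)\|\lesssim\|x-x_0\|^s.$$

Take a unit vector $\zeta$ in the row space of $\Phi(x_0)$. Then $\zeta\perp\theta_0$ and $b=\Phi(x_0)\zeta\ne0$. For $0<t<1$ and a small fixed $\varepsilon>0$, put
$$\theta_{\pm t}=\sqrt{1-t^2}\,\theta_0\pm t\zeta,\qquad Q_t=\{x:\|x-x_0\|\le\varepsilon t^{1/s}\}.$$
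On $Q_t$ we have $\|\hat c_{\theta_{\pm t}}(x)\mp tb\|\le C\varepsilon t$, with $C$ independent of $\varepsilon$.

For every $w\in W$, the sum $\operatorname{reg}(w,b)+\operatorname{reg}(w,-b)$ equals $\max_{v\in W}b^\top v-\min_{v\in W}b^\top v$, which is positive. Regret is positively homogeneous and Lipschitz in the cost. For small enough $\varepsilon$, we therefore have
$$\operatorname{reg}(w,\hat c_{\theta_t}(x))+\operatorname{reg}(w,\hat c_{\theta_{-t}}(x))\gtrsim t\qquad(w\in W,\ x\in Q_t),\tag{2}$$
and $\mu(Q_t)\gtrsim t^{k/s}$.

If $W=W'+[0,z]$, apply the same construction to the scalar model $z^\top\Phi$ and the interval $[0,1]$. This scalar model is nonzero by admissibility. Regret on $W$ is the sum of the regrets on the two summands, so (2) holds again.

**Step 2: transfer fails.** By (2), the decision $w_{\theta_0}(x)$ cannot be optimal for both $\theta_t$ and $\theta_{-t}$ when $x\in Q_t$. For one of the signs, $p(\theta_{\pm t},\theta_0)\gtrsim t^{k/s}$. Since $\|\theta_{\pm t}-\theta_0\|\le2t$ and $k/s<\alpha$, Lemma 1 rules out $(\mathrm T_\alpha)$. Proposition 1 then rules out $(\mathrm M_\alpha)$.

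**Step 3: the fast rate fails.** Take $t=n^{-1/2}$. The laws $P_\pm$ of the sample under $\theta_{\pm t}$ have Kullback–Leibler divergence $2nt^2\,\mathbb E\|\Phi\zeta\|^2=O(1)$. Thus
$$\int\min(dP_+,dP_-)\ge\tfrac12\exp(-\mathrm{KL})\gtrsim1.$$
Integrate (2) over $x$ and against this common part. For any rule, the two expected regrets have sum $\gtrsim n^{-(1+k/s)/2}$, which rules out $(\mathrm F_\alpha)$. ∎

## 3 Technical approach

We now construct models that come close to the obstruction. A *random polynomial model of degree $R$* has entries $\Phi_{ij}$ of total degree at most $R$, with all coefficients independent and standard normal.

**Theorem 3.** *A random polynomial model is almost surely admissible and satisfies $(\mathrm M_\alpha)$ in each of the following cases.*

*(a) We have $k\ge2$, $0<\alpha\le1$ and $R=r=\lfloor k/\alpha\rfloor$, and, with $q=\lfloor r/k\rfloor$,*
$$m\le m_0:=\left\lceil\frac{q^2}{r}\binom{r-q+k-1}{k-1}\right\rceil .$$
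*Here $m_0\ge\frac1{17k}\binom{k+r}{k}$.*

*(b) We have $0<\alpha<1$, $R=m$ and $m<(k/\alpha-k)^k/k!$.*

Theorem 1 follows from Proposition 1 and Theorems 2 and 3.

The proof must handle three issues. First, the estimate has to hold for every $\theta$, including parameters chosen after the features have been drawn. Second, the set where a predictor is flat can be thin and curved, so we need to measure it without knowing its shape. Third, a direct volume estimate loses the leading constant in Theorem 1. The next three subsections treat these issues in turn.

### 3.1 Flat points of a random model

Let $\mathcal P_R$ be the space of real polynomials of degree at most $R$ in $k$ variables, with the Euclidean norm on coefficients. Define the flat set
$$\Sigma_\tau(f)=\{x\in Q:\ |f(x)|\le\tau,\ \|\nabla f(x)\|_\infty\le\tau\}.$$
A unit parameter has $m-1$ degrees of freedom. The next lemma says that the flat set imposes at most $m-1$ approximately independent conditions on polynomials.

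**Lemma 2.** *Let $m\le\dim\mathcal P_R$, and let $\eta\in(0,1)$ be rational. For almost every linear map $A:\mathbb R^m\to\mathcal P_R$, there is $C$ with the following property. For every unit $\theta$ and every $\tau>0$, some subspace $T\subset\mathcal P_R$ of codimension at most $m-1$ satisfies*
$$|g(x)|\le C\tau^{1-\eta}\|g\|\qquad(g\in T,\ x\in\Sigma_\tau(A\theta)).$$

### 3.2 Measuring sets by determinants

For a finite set $U$ of $N$ exponent vectors, let $\mathcal P_U$ be the span of the corresponding monomials. For a set $S$ in the unit cube, put
$$V_U(S)=\sup_{x^1,\dots,x^N\in S}\big|\det\big((x^i)^u\big)_{i\le N,\,u\in U}\big|,$$
with $V_U(\varnothing)=0$. This quantity is large when $S$ has large volume, and small when many polynomials are small on $S$.

**Lemma 3.**

*(i) Let $U=\{u\in\mathbb N^j:\sum_iu_i\le D\}$ and $\eta>0$. Every Borel set $S\subset[0,1]^j$ of positive measure satisfies*
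$$V_U(S)\gtrsim|S|^{(1+\eta)ND/(j+1)}.$$

*(ii) Let $U$ be arbitrary and $0<\sigma\lesssim1$. Suppose that for each $i=1,\dots,J$, some subspace of $\mathcal P_U$ of codimension at most $n_i$ satisfies $\sup_S|g|\lesssim\sigma^i\|g\|$. Then*
$$V_U(S)\lesssim\sigma^{\sum_i(N-n_i)_+}.$$

*The constants do not depend on $S$ or $\sigma$.*

Lemmas 2 and 3 suffice for Theorem 3(a).

### 3.3 Recovering the leading constant

For Theorem 3(b), we also use powers of the small polynomials. The argument is a form of Grauert–Hironaka division.

**Lemma 4.** *For positive integers $k,m,j,L$, there is $C$ with the following property. For every subspace $T\subset\mathcal P_m$ of codimension at most $m-1$, some subspace $T_j\subset\mathcal P_L$ of codimension at most $mj^k$ satisfies*
$$|h(x)|\le C\|h\|\max_{g\in T,\ \|g\|=1}|g(x)|^j\qquad(h\in T_j,\ x\in Q).$$

### 3.4 Avoiding the obstruction with less smoothness

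For $\alpha<1$, the smoothness threshold $k/\alpha$ in Theorem 2 cannot be lowered.

**Theorem 4.** *If $0<\alpha<1$ and $0<s<k/\alpha$, then for every $m$ there is an admissible $C^s$ model with $(\mathrm M_\alpha)$.*

The proof applies the local nondeterminism method of Berman (1973) and Pitt (1978). We do not treat the endpoint $s=k/\alpha$.

## 4 Numerical illustration

The table evaluates our formulas for $\kappa=1$ at the best exponent $\alpha=1$. In this case $m_0$ is the Catalan number $\frac1k\binom{2k-2}{k-1}$. For comparison, it lists the number of multilinear features, the type used in the experiments of Bennouna et al. For $W=[0,1]$, these features attain every exponent below $1$.

| $k$ | Multilinear features | Attainable by Theorem 3(a) | Upper limit from Theorem 2 |
|---|---|---|---|
| 5 | 32 | 14 | 252 |
| 10 | 1,024 | 4,862 | 184,756 |
| 20 | 1,048,576 | 1,767,263,190 | 137,846,528,820 |

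## 5 Conclusion

For smooth linear models on polytopes, adding features to reduce misspecification eventually weakens the guarantee (1). We have located this threshold within a factor $17k\kappa$ in the number of parameters. For fixed $k$ and $\kappa=1$, we have found it asymptotically. The same bounds apply to uniform fast rates for arbitrary learning rules.

Our results concern exponents. The constants in Theorem 3 come from compactness and may be large. The obstruction is a worst-case statement about the costs, and it does not affect the consistency of exact CILO minimizers. Explicit constants, and the exact dependence on $W$ when $\kappa>1$, remain open.

## Appendix

### A.1 Proof of Lemma 2

We use the following standard facts about semialgebraic sets (van den Dries, 1998).

1. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $\tau>0$ has a limit as $\tau\to0$.
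2. Dimension does not increase under projection. The dimension of a set is at most that of its projection plus the largest dimension of a fibre. A $p$-dimensional set has a coordinate projection to $\mathbb R^p$ with nonempty interior. Boundaries and sets of less than full dimension are null.
3. A semialgebraic function on a cube is $C^1$ outside a closed null set. In a semialgebraic family of univariate functions, each member is continuous and monotone on the intervals of a partition of uniformly bounded size.

Integrating along coordinate lines, fact 3 gives
$$\int_I\|\nabla h\|\le C\sup_I|h|\tag{3}$$
for every member $h$ of a semialgebraic family of bounded functions on a cube $I$. The constant depends only on the family and on $I$.

Let $K=\dim\mathcal P_R$. Let $\nu(x)\in\mathcal P_R$ represent evaluation at $x$, so that $f(x)=\langle f,\nu(x)\rangle$. Let $B_\tau$ be the set of $f\in\mathcal P_R$ for which some points $x^1,\dots,x^m\in\Sigma_\tau(f)$ satisfy
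$$\Big\|\sum_ib_i\nu(x^i)\Big\|\ge\tau^{1-\eta}\|b\|\qquad\text{for all }b\in\mathbb R^m.\tag{4}$$
Since $m\le K$, we have $0\in B_\tau$ for small $\tau$. By fact 1, the limit in
$$Z=\{f:\lim_{\tau\to0}\operatorname{dist}(f,B_\tau)=0\}$$
exists for every $f$, and $Z$ is semialgebraic.

**Step 1: $\dim Z\le K-m$.** Suppose $p=\dim Z>K-m$. By facts 1–3, there are a coordinate projection $\pi:\mathcal P_R\to\mathbb R^p$, a closed cube $I\subset\mathbb R^p$, and a continuous semialgebraic map $y\mapsto f_y\in Z$ on $I$ with $\pi f_y=y$. For $\varepsilon,\tau\in(0,1)$, put
$$I_{\varepsilon,\tau}=\{y\in I:\operatorname{dist}(f_y,B_\tau)<\varepsilon\}.$$
For each fixed $\varepsilon$, dominated convergence gives $|I_{\varepsilon,\tau}|\ge|I|/2$ once $\tau$ is small.

For $y\in I_{\varepsilon,\tau}$, select $g_y\in B_\tau$ within $\varepsilon$ of $f_y$, together with points $x^i(y)\in\Sigma_\tau(g_y)$ satisfying (4). Make the selection semialgebraic in $(y,\varepsilon,\tau)$. The functions
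$$\frac{\pi g_y-y}{\varepsilon},\qquad x^i(y),\qquad\frac{g_y(x^i(y))}{\tau}$$
are bounded independently of $\varepsilon$ and $\tau$. Extend them by zero to $I$, and apply (3) and Markov's inequality. We obtain an interior point of $I_{\varepsilon,\tau}$ at which $y\mapsto g_y$ is differentiable and all these functions have derivatives of norm at most $C_1$. The constant $C_1$ is independent of $\varepsilon$ and $\tau$.

Fix $\varepsilon\le1/(2C_1)$, and let $J$ be the derivative of $y\mapsto g_y$ at that point. Then $\|\pi J-\mathrm{Id}\|\le1/2$, so $\|Jv\|\ge\|v\|/2$ for all $v$. The chain rule gives
$$\big|(Jv)(x^i)+\nabla g_y(x^i)^\top\partial_vx^i\big|\le C_1\tau\|v\|.$$
Since $\|\nabla g_y(x^i)\|_\infty\le\tau$, every $h$ in the range of $J$ satisfies $|h(x^i)|\lesssim\tau\|h\|$.

This range has dimension $p$. The vectors $\nu(x^i)$ span a space of dimension $m$, and $p+m>K$. The two spaces therefore share a nonzero vector $h=\sum_ib_i\nu(x^i)$. For this vector,
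$$\|h\|^2=\sum_ib_ih(x^i)\lesssim\tau\|b\|\|h\|.$$
Together with (4), this gives $\tau^{1-\eta}\lesssim\tau$, which is false for small $\tau$.

**Step 2: almost every $A$ avoids $B_\tau$.** The set $\{(A,\theta):\|\theta\|=1,\ A\theta\in Z\}$ has dimension at most
$$(m-1)+(K-m)+K(m-1)=Km-1.$$
Hence almost every $A$ maps the unit sphere outside $Z$. Fix such an $A$. There is $\tau_0>0$ such that $A\theta\notin B_\tau$ for all unit $\theta$ and all $\tau<\tau_0$. Otherwise, a convergent subsequence of violating parameters would have a limit $\theta$ with $A\theta\in Z$.

**Step 3: construction of $T$.** For $\tau\ge\tau_0$, take $T=\mathcal P_R$ and enlarge $C$. Now let $\tau<\tau_0$ and $S=\Sigma_\tau(A\theta)$. If $\nu(S)$ spans fewer than $m$ dimensions, take $T=\nu(S)^\perp$.

Otherwise, choose $x^1,\dots,x^m$ in the compact set $S$ to maximize the volume spanned by the vectors $\nu(x^i)$. Since (4) fails, one of these vectors is within $\sqrt m\,\tau^{1-\eta}$ of the span $Y$ of the others. By maximality, so is $\nu(x)$ for every $x\in S$. Take $T=Y^\perp$. ∎

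### A.2 Proof of Lemma 3

**(i)** By symmetry, $\sum_{u\in U}u_i=ND/(j+1)$ for each coordinate $i$. Call this number $E$. A subset of the line of measure $\ell$ contains any fixed number of points at mutual distances $\gtrsim\ell$, as a greedy choice shows. The case $j=1$ then follows from the Vandermonde formula.

For $j>1$, write $x=(x',y)$. Let $h(y)$ be the measure of the slice of $S$ at height $y$, and put $v=|S|$. Then
$$v=\int_0^1|\{h\ge\lambda\}|\,d\lambda\le\frac v2+\log\frac2v\cdot\sup_\lambda\lambda|\{h\ge\lambda\}|.$$
Thus for any $\eta'>0$, some $\lambda$ and $\ell=|\{h\ge\lambda\}|$ satisfy $\lambda\ell\gtrsim v^{1+\eta'}$.

Choose heights $y_0,\dots,y_D$ in $\{h\ge\lambda\}$ at mutual distances $\gtrsim\ell$. In the slice at $y_i$, choose points by the induction hypothesis for degree $D-i$. Replace each monomial $x'^{u'}y^i$ by $x'^{u'}\prod_{l<i}(y-y_l)$. This change of basis has determinant one and makes the evaluation matrix block triangular. Multiplying the determinants of the diagonal blocks gives
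$$V_U(S)\gtrsim\ell^{\sum_uu_j}\lambda^{(1+\eta')\sum_uu_1}\ge(\lambda\ell)^{(1+\eta')E}\gtrsim v^{(1+\eta')^2E}.$$
Choose $\eta'$ with $(1+\eta')^2\le1+\eta$.

**(ii)** Every singular value of an evaluation matrix is $O(1)$. By the Courant–Fischer theorem, at least $N-n_i$ of them are $O(\sigma^i)$, for each $i$. The absolute determinant is their product. ∎

### A.3 Proof of Lemma 4

By shrinking $T$, assume that its codimension is exactly $m-1$. The Grassmannian is compact, so it suffices to find one constant for all $T$ near a given subspace $\bar T$.

Let $\Gamma$ be the set of lexicographically leading exponents of nonzero members of $\bar T$. For $\gamma\in\Gamma$, choose $\bar g_\gamma\in\bar T$ with leading term $x^\gamma$. The set $\Gamma$ omits exactly $m-1$ exponents of degree at most $m$.

The set $O=\mathbb N^k\setminus(\Gamma+\mathbb N^k)$ is closed under decreasing coordinates. If it had an element of degree above $m$, it would have one of each degree $0,\dots,m$, which is too many. Hence $O$ has at most $m-1$ elements. It follows that $O_j=\{u:\lfloor u/j\rfloor\in O\}$ has at most $mj^k$ elements. For each $u\notin O_j$, fix $\gamma(u)\in\Gamma$ with $u\ge j\gamma(u)$ coordinatewise.

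Consider the Banach space of power series with norm $\|h\|_\Lambda=\sum_u|h_u|\Lambda^u$. Choose $\Lambda_1\gg\dots\gg\Lambda_k\gg1$ so that
$$\|\bar g_\gamma^{\,j}-x^{j\gamma}\|_\Lambda<\tfrac12\Lambda^{j\gamma}\qquad(\gamma\in\Gamma).$$
Every $T$ near $\bar T$ contains polynomials $g_\gamma$ near $\bar g_\gamma$ that satisfy the same inequalities. Define an operator $H$ by
$$H(x^u)=\begin{cases}x^u,&u\in O_j,\\ g_{\gamma(u)}^{\,j}\,x^{u-j\gamma(u)},&u\notin O_j.\end{cases}$$
Then $\|H-\mathrm{Id}\|\le1/2$, so $H$ is invertible with $\|H^{-1}\|\le2$.

Let $T_j$ consist of the $h\in\mathcal P_L$ for which the coefficients of $H^{-1}h$ vanish on $O_j$. Its codimension is at most $mj^k$. Each $h\in T_j$ can be written as $\sum_{u\notin O_j}a_uH(x^u)$ with $\sum|a_u|\le2\|h\|_\Lambda\lesssim\|h\|$. At any $x\in Q$, each $H(x^u)$ in this sum has absolute value at most $\max_\gamma|g_\gamma(x)|^j$. Since the $g_\gamma\in T$ have bounded norm, the claim follows. ∎

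### A.4 Proof of Theorem 3

We have $\Delta_\theta(x)\ge\min_{v\ne v'}|(v-v')^\top\Phi(x)\theta|$, where $v,v'$ range over the vertices. For each pair, $A\theta=(v-v')^\top\Phi(\cdot)\theta$ defines a nondegenerate Gaussian linear map $A:\mathbb R^m\to\mathcal P_R$. Almost surely, Lemma 2 applies to all these maps and all rational $\eta$. It therefore suffices to prove
$$|\{x\in Q:|f(x)|\le t\}|\lesssim t^\alpha\qquad(f=A\theta,\ \|\theta\|=1,\ 0<t\le1).\tag{5}$$
This also gives admissibility.

A univariate polynomial of degree at most $R$ has at most $R$ monotone pieces. Hence, on each line parallel to the $i$th axis,
$$\text{the set }\{|f|\le t,\ |\partial_if|\ge\lambda\}\text{ has length at most }2Rt/\lambda.\tag{6}$$

**Part (a).** We may increase $\alpha$ to $k/r$. Put
$$D=r-q,\qquad U'=\Big\{u\in\mathbb N^{k-1}:\sum_i u_i\le D\Big\},\qquad U=U'\times\{0,\dots,q-1\}.$$
These sets have sizes $N'=\binom{D+k-1}{k-1}$ and $N=qN'$, and $\mathcal P_U\subset\mathcal P_r$. The assumption on $m$ says that $(m-1)/N<q/r$. We can therefore fix a rational $\eta>0$ such that
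$$a:=\frac{1-\eta}{1+\eta}\cdot\frac kD\Big(1-\frac{m-1}N\Big)>\frac kr=\alpha.$$

**Step 1: thin subsets of the flat set.** Let $S\subset\Sigma_\tau(f)$ be a Borel set, with $\tau\lesssim1$. Suppose its fibres parallel to some coordinate axis have length at most $\delta\le1$. We claim that
$$|S|\lesssim\tau^a\delta^\alpha.\tag{7}$$

By symmetry, take the last axis. Let $S_\ell\subset[0,1]^{k-1}$ be the set of base points whose fibre has length at least $\ell$. Choose $N'$ points of $S_\ell$, and above each choose $q$ points of $S$ at mutual distances $\gtrsim\ell$.

The resulting evaluation matrix for $U$ is a product of two matrices. The first is block diagonal, with $N'$ univariate Vandermonde blocks of size $q$. The second is the Kronecker product of the evaluation matrix for $U'$ with the $q\times q$ identity. Lemma 3(i) gives
$$V_U(S)\gtrsim\ell^{N(q-1)/2}\,V_{U'}(S_\ell)^q\gtrsim\ell^{N(q-1)/2}|S_\ell|^{(1+\eta)ND/k}.$$

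On the other hand, take $T$ from Lemma 2 and apply Lemma 3(ii) to $T\cap\mathcal P_U$. This gives $V_U(S)\lesssim\tau^{(1-\eta)(N-m+1)}$. Since $\ell\le1$, the two bounds imply
$$|S_\ell|\lesssim\tau^a\ell^{-k(q-1)/(2D)}.$$
We have $2D\ge r$ and $kq\le r$, so $k(q-1)/(2D)\le1-\alpha$. Hence $|S|=\int_0^\delta|S_\ell|\,d\ell\lesssim\tau^a\delta^\alpha$, which proves (7).

**Step 2: summing over the size of the gradient.** Put $\tau_j=2^jt$. The set in (5) is covered by $\Sigma_t(f)$ and the sets
$$S_{ij}=\{x\in\Sigma_{\tau_j}(f):|f(x)|\le t,\ |\partial_if(x)|\ge\tau_j/2\},\qquad i\le k,\ j\ge1.$$
The gradients of $f$ are uniformly bounded, so $S_{ij}$ is empty unless $\tau_j\lesssim1$. By (6) and (7), the total measure is at most a constant times
$$t^a+\sum_{j:\,\tau_j\lesssim1}\tau_j^a(t/\tau_j)^\alpha\lesssim t^\alpha,$$
because $a>\alpha$. This proves (5).

**Step 3: counting parameters.** Since $r/D\le k/(k-1)$,
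$$\binom{k+r}k=\frac{k+r}k\,N'\prod_{i=1}^{k-1}\frac{r+i}{D+i}\le\mathrm e\,\frac{k+r}k\,N'.$$
Using $m_0\ge q^2N'/r$ and $r<(q+1)k$, we obtain
$$\frac1{m_0}\binom{k+r}k\le\mathrm e\,k\,\frac{(q+1)(q+2)}{q^2}\le6\mathrm e\,k<17k.$$

**Part (b).** Put $b=\alpha/(1-\alpha)$. The assumption on $m$ says that $b<k(k!\,m)^{-1/k}$. Fix $L$, and let $N=\binom{L+k}k$.

For $\tau\le1$, Lemmas 2 and 4 provide subspaces of $\mathcal P_L$ of codimension at most $mj^k$ whose unit vectors are $O(\tau^{(1-\eta)j})$ on $\Sigma_\tau(f)$. We use the finitely many $j$ with $mj^k<N$. The two parts of Lemma 3 give
$$|\Sigma_\tau(f)|^{(1+\eta)NL/(k+1)}\lesssim\tau^{(1-\eta)\sum_{j\ge1}(N-mj^k)_+}.$$
As $L\to\infty$,
$$\sum_{j\ge1}(N-mj^k)_+\sim\frac k{k+1}N\Big(\frac Nm\Big)^{1/k}\sim\frac{NL}{k+1}\cdot\frac k{(k!\,m)^{1/k}}.$$
Fixing $L$ large and $\eta$ small, we conclude that $|\Sigma_\tau(f)|\lesssim\tau^b$. By (6), for $t\le\tau\le1$ the set in (5) has measure $\lesssim\tau^b+t/\tau$. Taking $\tau=t^{1-\alpha}$ proves (5). ∎

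### A.5 Proof of Theorem 4

Choose $a\in(\alpha,1)$ and $\sigma>s$ with $\sigma a<k$. Let $\psi$ be a smooth function equal to $1$ on $[-1,1]^k$ and to $0$ outside $(-2,2)^k$. With independent standard normal coefficients $\xi_{j,z}$, define
$$X(x)=\sum_{j\ge0}2^{-j\sigma}\sum_{z\in\{0,\dots,2^j\}^k}\xi_{j,z}\,\psi(2^jx-z).$$
Almost surely $\max_z|\xi_{j,z}|=O(j+1)$. The $j$th term then has $C^s$ norm $O((j+1)2^{-j(\sigma-s)})$, so $X\in C^s$.

Take distinct points $x^1,\dots,x^p\in Q$, and put $\delta_i=\min(1,\min_{l<i}\|x^i-x^l\|_\infty)$. At a scale $2^{-j}\in[\delta_i/6,\delta_i/3]$, some bump equals $1$ at $x^i$ and vanishes at all earlier points. The conditional variance of $X(x^i)$ given the earlier values is therefore $\gtrsim\delta_i^{2\sigma}$. Since $\min(1,u)\le u^a$,
$$\mathbb P\big(|X(x^i)|\le2t\text{ for all }i\big)\le\prod_i(Ct\delta_i^{-\sigma})^a.$$
Integrate successively over $x^p,\dots,x^1$, using $\sigma a<k$. This gives $\mathbb E\,|\{|X|\le2t\}|^p\le C_pt^{ap}$, and hence
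$$\mathbb P\big(|\{|X|\le2t\}|>t^\alpha\big)\le C_pt^{(a-\alpha)p}.\tag{8}$$

Let the entries of $\Phi$ be independent copies of $X$. For distinct vertices $v,v'$ and unit $\theta$, the function $(v-v')^\top\Phi\theta/\|v-v'\|$ has the law of $X$. For each dyadic $t$, apply (8) to all pairs of vertices and to a $t^2$-net of the unit sphere with $O(t^{-2m})$ points. Choose $p$ with $(a-\alpha)p>2m$.

By the Borel–Cantelli lemma, almost surely all these sublevel sets have measure at most $t^\alpha$ for all small dyadic $t$. Passing from any unit $\theta$ to its nearest net point changes the function by $O(t^2)$, which is at most $t$ for small $t$. The sublevel sets at height $t$ thus have measure $O(t^\alpha)$ uniformly over unit $\theta$. This gives admissibility and $(\mathrm M_\alpha)$. ∎
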